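\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\lin}{\mathrm{lin}}

\title{The Exact Dissipation Gap between\\ Diffusion Models and Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion and flow matching models connect data to noise along Gaussian paths, whereas the path of least kinetic energy, or least entropy production, is given by optimal transport. We determine exactly how large the gap between the two can be. For every value of the optimal transport cost, we find in closed form the worst-case dissipation of the best noise schedule, over all dimensions and all normalized data distributions. The curve and the schedules that achieve it come from the impulse response of a damped oscillator. One fixed schedule exceeds the optimum by at most $0.402$ per dimension on all data, and tuning the schedule to the data cannot improve this guarantee. The corresponding values for the linear and cosine schedules are $0.685$ and $0.657$. The proof bounds the transport cost by entropy rates and shows that nested codebooks attain the bound.
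\end{abstract}

\section{Introduction}
Score-based diffusion models~\citep{Song2021} and flow matching~\citep{Lipman2023,Liu2023} generate data by reversing a path $X_t=\alpha_tX+\sigma_tZ$ from data $X$ to Gaussian noise $Z$. The kinetic energy of this path is a standard criterion for choosing the schedule $(\alpha,\sigma)$~\citep{Shaul2023}. It is also the entropy production of the corresponding physical process, and it controls the speed--accuracy relations of Ikeda et al.~\citep{Ikeda2025}. Its minimum over all paths is the squared Wasserstein distance~\citep{Benamou2000,Aurell2011}. Gaussian paths are used because they are easy to train on. How much is lost by this restriction?

Earlier work leaves the size of the loss open. Shaul et al.~\citep{Shaul2023} characterize the best Gaussian path by a data-dependent ODE. They prove that the linear schedule is asymptotically the best one for $n$ data points in dimension $d$ when $n/\sqrt d\to0$. Ikeda et al.~\citep{Ikeda2025} identify optimal transport as the ideal protocol and treat the linear and cosine schedules as suboptimal substitutes. The general upper bounds that we know of use either the cost of the independent coupling~\citep{Liu2023} or the relative entropy of the data~\citep{Otto2000}, which is infinite for singular data. Neither involves the optimal cost. A separate line of work compares the endpoint \emph{map} of the diffusion with the optimal map~\citep{Khrulkov2023,Lavenant2022}; see \citep{Biroli2026,Auconi2026} for recent physical perspectives. Our question concerns the whole path.

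We give the exact answer. Normalize the data by $\E|X|^2=d$ and write the optimal cost per dimension as $2-2\rho$. Then the best schedule has kinetic energy per dimension at most $2-2\cos\ell$, where
\[
\rho=2\zeta e^{-\zeta\ell},\qquad \ell=\frac{\arccos\zeta}{\sqrt{1-\zeta^2}},\qquad \zeta\ge0,
\]
and the formula for $\ell$ is continued analytically to $\zeta\ge1$. No point of this curve can be improved.

We share the entropy-rate viewpoint of Kodama and Hinczewski~\citep{Kodama2025}. They combine the change-of-variables formula, Stein's identity and polarization to express the likelihood of a learned flow through entropy rates. We apply three similar steps, in the opposite order, to the optimal transport map. The dissipation and the optimal cost are then governed by one entropy curve, and the comparison becomes a solvable variational problem in one variable.

\section{Background}
\subsection{Gaussian Probability Paths}
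Throughout, $X\in\R^d$ is any random vector with $\E|X|^2=d$. It need not have a density. The noise $Z\sim\gamma=\mathcal N(0,I_d)$ is independent of $X$. A \emph{schedule} is a pair of functions $(\alpha,\sigma)$, continuous on $[0,1]$ and positive and $C^1$ on $(0,1)$, that runs from $(1,0)$ to $(0,1)$. The law of $X_t=\alpha_tX+\sigma_tZ$ is carried by the probability flow ODE, whose velocity is
\[
v_t(x)=\E[\dot\alpha_tX+\dot\sigma_tZ\mid X_t=x].
\]
The \emph{linear} schedule of flow matching, also called conditional optimal transport, is $(1-t,t)$. The \emph{cosine} schedule is $(\cos\frac{\pi t}2,\sin\frac{\pi t}2)$.

\subsection{Entropy Production and Optimal Transport}
A Langevin system with diffusion constant $D$ follows this path if its drift is $v_t$ plus $D$ times the score. Its intrinsic entropy production rate is then $\E|v_t(X_t)|^2/D$~\citep{Seifert2012}. We define the \emph{dissipation} of a schedule, and that of the best schedule for the given data, by
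\[
\Sigma[\alpha,\sigma]=\frac1d\int_0^1\E|v_t(X_t)|^2\,dt,\qquad \Sigma_\diff=\inf_{\alpha,\sigma}\Sigma[\alpha,\sigma].
\]
Running the path in either direction in time $\tau$ produces entropy $d\,\Sigma/(D\tau)$. By the Benamou--Brenier formula, the minimum over all paths with the same endpoints is
\[
\Sigma_\OT=\frac{W_2^2(X,\gamma)}{d}=2-2\rho,\qquad \rho=\frac1d\max\E\langle X,G\rangle\in[0,1],
\]
where the maximum is over couplings of $X$ with $G\sim\gamma$.

Let $S(r)$ be the differential entropy of $Y_r=X+\sqrt r\,Z$. We work with the entropy power
\[
N(r)=\frac{e^{2S(r)/d}}{2\pi e},\qquad r\le N(r)\le1+r .
\]
It is concave in $r$~\citep{Costa1985}. We call any concave function on $(0,\infty)$ that satisfies these two inequalities \emph{admissible}.

\section{Main Results}
\subsection{Sharp Upper Bound on Dissipation}
For a damping ratio $\zeta\ge0$, let $f$ be the impulse response
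\[
f''+2\zeta f'+f=0,\qquad f(0)=0,\quad f'(0)=1 .
\]
Its first peak occurs at the time $\ell_\zeta$ below, and we set
\begin{equation}\label{eq:params}
\ell_\zeta=\int_0^\infty\frac{du}{1+2\zeta u+u^2},\qquad \rho_\zeta=2\zeta e^{-\zeta\ell_\zeta},\qquad \lambda_\zeta=e^{\zeta\ell_\zeta}\sin\ell_\zeta .
\end{equation}
The map $\zeta\mapsto\rho_\zeta$ is an increasing bijection from $[0,\infty)$ to $[0,1)$ (Appendix~\ref{app:curve}). Define $A_t>0$ and $\psi_t\in[0,\ell_\zeta]$ by $A_te^{i\psi_t}=(1-t)+te^{i\ell_\zeta}$. The \emph{damped schedule} is
\begin{equation}\label{eq:schedule}
\alpha^\zeta_t=A_t\,a(\psi_t),\qquad \sigma^\zeta_t=A_t\sqrt{1-a(\psi_t)^2},\qquad a(\psi)=e^{2\zeta\psi}f'(\psi).
\end{equation}
For $\zeta=0$ it is the linear schedule.

\begin{theorem}\label{thm:main}
Let $\zeta\ge0$.
\begin{enumerate}
\item[(a)] In every dimension and for all data,
\[
\Sigma[\alpha^\zeta,\sigma^\zeta]\le2-2\cos\ell_\zeta-\lambda_\zeta(\rho-\rho_\zeta).
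\]
\item[(b)] There is a sequence of centered data distributions, in growing dimension, along which $\rho\to\rho_\zeta$ and $\Sigma_\diff\to2-2\cos\ell_\zeta$.
\end{enumerate}
Consequently, with the supremum taken over all dimensions and all data,
\begin{equation}\label{eq:main}
\boxed{\;\sup\big\{\Sigma_\diff:\ \Sigma_\OT\le2-2\rho_\zeta\big\}=2-2\cos\ell_\zeta .\;}
\end{equation}
\end{theorem}

The proofs of (a) and (b) are in Appendices~\ref{app:upper} and~\ref{app:sharp}. Equation~\eqref{eq:main} follows from (a), and from (b) applied to $\zeta'>\zeta$ with $\zeta'\downarrow\zeta$.

The two ends of the curve behave differently. Far from the Gaussian, the worst case is $2-\rho+O(\rho^2)$ as $\rho\to0$. This is halfway between the cost $2$ of the independent coupling and the optimal cost. Near the Gaussian, as $\Sigma_\OT\to0$, the worst case is
\begin{equation}\label{eq:log}
\Big(\frac12+o(1)\Big)\,\Sigma_\OT\log\frac1{\Sigma_\OT}.
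\end{equation}
So no choice of schedule keeps the dissipation within a constant factor of the optimum. The additive gap has an exact minimax value.

\begin{corollary}\label{cor:minimax}
Let $\zeta_\star\approx0.737$ solve $\lambda_\zeta=2$. In every dimension and for all data,
\[
\boxed{\;\Sigma[\alpha^{\zeta_\star},\sigma^{\zeta_\star}]-\Sigma_\OT\le2\big(\rho_{\zeta_\star}-\cos\ell_{\zeta_\star}\big)\approx0.402 .\;}
\]
The constant cannot be lowered, even by a schedule that depends on the data.
\end{corollary}

Indeed, when $\lambda_\zeta=2$ the terms in $\rho$ cancel between (a) and $\Sigma_\OT=2-2\rho$, and (b) gives sharpness.

\subsection{Connection to Entropy Rates and Maxwell's Demon}
The link between the two costs is the functional
\begin{equation}\label{eq:R}
\mathcal R[N]=\frac12\int_0^\infty\Big(\frac1{\sqrt r}-\frac1{\sqrt{N(r)}}\Big)dr
=1-\frac12\int_0^\infty\Big(\frac1{\sqrt{N(r)}}-\frac1{\sqrt{1+r}}\Big)dr .
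\end{equation}

\begin{theorem}\label{thm:entropy}
\begin{enumerate}
\item[(a)] All data satisfy $\rho\le\mathcal R[N]$.
\item[(b)] For every admissible function $N_*$ there is a sequence of centered data distributions along which $N\to N_*$ pointwise and $\rho\to\mathcal R[N_*]$.
\end{enumerate}
\end{theorem}

Thus $2-2\mathcal R[N]$ is the best dimension-free lower bound on the transport cost that entropy rates can give. Part (a) is an integrated form of the dimensional evolution variational inequality for the heat flow~\citep{Erbar2015}. Appendix~\ref{app:transport} proves it directly, with a trace--determinant step that is classical in transport proofs of entropy inequalities~\citep{Cordero2002}.

Part (b) reweights the layers of a successive refinement code for the Gaussian~\citep{Equitz1991}. Layered codes are known to have piecewise Gaussian denoising curves~\citep{Merhav2010}. What matters here is that they also give equality in (a). They have a simple interpretation if the reverse process is viewed as a Maxwell's demon~\citep{Kodama2025}. The demon sorts a particle into smaller and smaller nested cells, and at noise level $r$ it has resolved $\frac12\log N'(r)$ nats per dimension. For the worst-case data in Theorem~\ref{thm:main}, $N'$ is proportional to the oscillator energy $f^2+f'^2$. The concavity of the entropy power is then the statement that a damped oscillator loses energy.

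\subsection{Linear and Cosine Schedules}
The same method gives the exact worst case for the two standard schedules.

\begin{theorem}\label{thm:standard}
In every dimension and for all data,
\begin{equation}\label{eq:standard}
\boxed{\;\Sigma_\lin\le2-\arcsin\rho,\qquad \Sigma_{\cos}\le\frac\pi2\arccos\rho .\;}
\end{equation}
Both bounds are attained in the limit, for every limiting value of $\rho\in[0,1]$.
\end{theorem}

Maximizing over $\rho$, the worst-case excess over $\Sigma_\OT$ is $\sqrt3-\pi/3\approx0.685$ for the linear schedule and about $0.657$ for the cosine schedule. The first bound is also a sharp floor on the flow matching loss, since by orthogonality
\[
\min_w\frac1d\int_0^1\E|Z-X-w_t(X_t)|^2dt=2-\Sigma_\lin\ge\arcsin\rho .
\]
Comparisons of this kind, up to universal constants, appear in information-theoretic treatments of the majorizing measure theorem~\citep{JLiu2025,Zadik2026}.

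\begin{corollary}\label{cor:finite}
If $X$ takes at most $n$ values, then $\Sigma_\lin-\Sigma_\OT\le\sqrt{2\log n/d}$. For every $c>0$ there are distributions on at most $e^{(c+o(1))d}$ points whose excess tends to $2\rho_c-\arcsin\rho_c>0$, where $\rho_c=\sqrt{1-e^{-2c}}$.
\end{corollary}

This replaces the condition $n=o(\sqrt d)$ of \citep{Shaul2023} by $\log n=o(d)$, and it compares with all paths. For that comparison the new condition is sharp. Both proofs are in Appendix~\ref{app:standard}.

\section{Numerical Results}
Table~\ref{tab:values} evaluates the closed forms above. No simulation is involved. The linear schedule is close to the best possible guarantee when the data are far from Gaussian. As $\rho$ grows, the damped schedule improves on both standard choices by a widening factor.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
$\zeta$ & $\rho_\zeta$ & Optimal transport & Best schedule & Linear & Cosine\\
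\midrule
0.25 & 0.356 & 1.288 & 1.584 & 1.636 & 1.896\\
0.5 & 0.546 & 0.907 & 1.292 & 1.422 & 1.560\\
1 & 0.736 & 0.528 & 0.919 & 1.173 & 1.169\\
2 & 0.874 & 0.252 & 0.551 & 0.936 & 0.796\\
5 & 0.964 & 0.073 & 0.215 & 0.700 & 0.425\\
\bottomrule
\end{tabular}
\caption{Worst-case dissipation per dimension at a given optimal transport cost, from \eqref{eq:main} and \eqref{eq:standard}.}
\label{tab:values}
\end{table}

\section{Conclusion}
We have found the exact worst-case price of replacing optimal transport by a Gaussian path, the schedules that pay no more than this price, and data that force it.

\textbf{Schedule Design}. The damped schedules are a one-parameter deformation of the linear schedule. Knowing the single number $\rho$ gives the same worst-case guarantee as knowing the whole data distribution. For the additive gap, the fixed choice $\zeta_\star$ is already minimax.

\textbf{Physical Implementations}. For an overdamped device at constant temperature, the results translate directly into entropy production. Equation~\eqref{eq:log} shows that the relative overhead of a diffusion protocol can be largest when the task itself is cheap.

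\textbf{Scope}. The upper bounds hold in every dimension, while their sharpness is asymptotic in the dimension. We treat exact scores and scalar schedules. Whether matrix-valued schedules can improve on \eqref{eq:main} is not settled here.

\appendix

\section{Entropy Rates and Dissipation of Gaussian Paths}\label{app:rates}
\subsection{System entropy rate}
For $r>0$, the vector $Y_r$ has a smooth positive density $p_r$ with score
\[
s_r(x)=\nabla\log p_r(x)=-\E[Z\mid Y_r=x]/\sqrt r .
\]
Put $j(r)=\E|s_r(Y_r)|^2/d$. It is standard that $j$ is continuous and non-increasing, and that $S'(r)=\frac d2j(r)$ (de Bruijn's identity). Thus $(\log N)'=j$. The formula for $s_r$ gives $\E\langle Y_r,s_r(Y_r)\rangle=-d$, so the Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:j}
\frac1{1+r}\le j(r)\le\frac1r .
\end{equation}
We also use the entropy deficit per dimension,
\begin{equation}\label{eq:h}
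h=\frac12\log\frac{1+r}{N},\qquad 0\le h\le\frac12\log\Big(1+\frac1r\Big),\qquad -2\frac{dh}{dr}=j-\frac1{1+r}.
\end{equation}

\subsection{Intrinsic entropy production rate}
For a schedule, put $r=\sigma^2/\alpha^2$ and $A=\sqrt{\alpha^2+\sigma^2}=\alpha\sqrt{1+r}$. Then $X_t=\alpha Y_r$ and $v_t(X_t)=\dot\alpha Y_r-\frac12\alpha\dot r\,s_r(Y_r)$. Expanding the square,
\begin{equation}\label{eq:rate}
\frac{\E|v_t|^2}{d}=\dot\alpha^2(1+r)+\alpha\dot\alpha\dot r+\frac{\alpha^2\dot r^2}4j
=\dot A^2+\frac{A^2\dot r^2}{4(1+r)}\Big(j-\frac1{1+r}\Big).
\end{equation}
This is the polar form of the kinetic energy in \citep{Shaul2023}, written in terms of the entropy rate.

\subsection{A lower bound for all schedules}
Define the thermodynamic length
\begin{equation}\label{eq:length}
\Lambda(r)=\frac12\int_0^r\sqrt{\frac{j(b)-(1+b)^{-1}}{1+b}}\;db,\qquad L[N]=\Lambda(\infty).
\end{equation}
By \eqref{eq:j} the integrand is at most $b^{-1/2}(1+b)^{-1}$, so $L[N]\le\pi/2$. The right side of \eqref{eq:rate} is the squared speed of the planar curve $t\mapsto A_te^{i\Lambda(r_t)}$. This curve joins $1$ to $e^{iL[N]}$ in unit time, whether or not $r_t$ is monotone. Hence
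\begin{equation}\label{eq:lower}
\boxed{\;\Sigma_\diff\ge2-2\cos L[N].\;}
\end{equation}

\subsection{Dissipation is affine in the entropy}
Put $y=\sqrt{1+r}$ and $g=A^2\dot y/y$. By \eqref{eq:h}, the last term of \eqref{eq:rate} equals $-g\dot h$. Suppose that $r_t$ and $g_t$ are increasing, and that $g=O(\sqrt r)$ both as $r\to0$ and as $r\to\infty$. Then $gh\to0$ at both ends by \eqref{eq:h}, and integration by parts gives
\begin{equation}\label{eq:affine}
\Sigma[\alpha,\sigma]=\int_0^1\dot A^2\,dt+\int h\,dg .
\end{equation}

\section{Entropy-Rate Bound on the Transport Cost}\label{app:transport}
We prove Theorem~\ref{thm:entropy}(a). Let $T_r$ be the Brenier map from $p_r$ to $\gamma$. Two known facts are used.
\begin{itemize}
\item The Brenier map between two smooth positive densities on $\R^d$ is a smooth diffeomorphism~\citep{Cordero2019}. In particular $\nabla T_r$ is symmetric positive definite.
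\item If a curve of densities $p_r$ is absolutely continuous in $W_2$ and solves the continuity equation with velocity $w_r$, where $\|w_r\|_{L^2(p_r)}$ is locally integrable in $r$, then for almost every $r$
\[
\frac{d}{dr}W_2^2(p_r,\gamma)=2\int\langle x-T_r(x),w_r(x)\rangle\,p_r(x)\,dx
\]
\citep[Theorem 8.4.7 and Remark 8.4.8]{AGS2008}.
\end{itemize}
The second fact applies with the probability flow velocity $w_r=-s_r/2$, by \eqref{eq:j} and the bound $W_2(p_r,p_b)\le\sqrt d\,|\sqrt r-\sqrt b|$.

\subsection{Polarization}
Let $M(r)$ be the maximum of $\E\langle Y_r,G\rangle$ over couplings with $G\sim\gamma$. Then $M(0)=\rho d$, and $M(r)\le d\sqrt{1+r}$ by Cauchy--Schwarz. Also $|M(r)-M(b)|\le d|\sqrt r-\sqrt b|$, so $M$ is absolutely continuous on bounded intervals. Polarization gives
\[
2M(r)=d(1+r)+d-W_2^2(p_r,\gamma).
\]
Differentiating, and using $\E\langle Y_r,s_r(Y_r)\rangle=-d$, we get for almost every $r$
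\[
M'(r)=-\tfrac12\,\E\langle T_r(Y_r),s_r(Y_r)\rangle .
\]

\subsection{Stein's identity}
Let $\chi_n\uparrow1$ be smooth compactly supported cutoffs with $|\nabla\chi_n|\le1/n$. Then
\[
\int\chi_n(\nabla\cdot T_r)\,p_r=-\int\chi_n\langle T_r,s_r\rangle\,p_r-\int\langle\nabla\chi_n,T_r\rangle\,p_r .
\]
Since $\nabla\cdot T_r\ge0$ and $T_r,s_r\in L^2(p_r)$, we may let $n\to\infty$. This gives $M'(r)=\frac12\E[\nabla\cdot T_r(Y_r)]$.

\subsection{Change of variables}
The log-likelihood satisfies $\log p_r(x)=\log\gamma(T_r(x))+\log\det\nabla T_r(x)$. Averaging under $p_r$,
\[
\E\log\det\nabla T_r(Y_r)=\frac d2\log(2\pi e)-S(r)=-\frac d2\log N(r).
\]
The inequality of arithmetic and geometric means, followed by Jensen's inequality, yields
\[
M'(r)\ge\frac d2\,\E\big[(\det\nabla T_r(Y_r))^{1/d}\big]\ge\frac{d}{2\sqrt{N(r)}} .
\]
Integrating over $[0,b]$ gives $\rho\le\sqrt{1+b}-\frac12\int_0^bN^{-1/2}dr$. Letting $b\to\infty$ proves $\rho\le\mathcal R[N]$. \qed

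In the variable $y=\sqrt{1+r}$, the bound reads
\begin{equation}\label{eq:budget}
\boxed{\;\int_1^\infty(e^h-1)\,dy=1-\mathcal R[N]\le1-\rho .\;}
\end{equation}

\section{Upper Bound for the Damped Schedules}\label{app:upper}
Fix $\zeta\ge0$ and write $\ell=\ell_\zeta$. Primes on $f$, $u$ and $a$ denote derivatives in $\psi$.

\subsection{Oscillator identities}
Up to the first zero of $f'$, the ratio $u=f/f'$ satisfies $u'=1+2\zeta u+u^2$ and $u(0)=0$. It therefore blows up at the time $\ell$ in \eqref{eq:params}, which is the first zero of $f'$. The quantity $f^2+2\zeta ff'+f'^2$ has logarithmic derivative $-2\zeta$, so it equals $e^{-2\zeta\psi}$. It follows that
\begin{equation}\label{eq:osc}
F:=f(\ell)=e^{-\zeta\ell},\qquad u'=\frac{e^{-2\zeta\psi}}{f'^2}.
\end{equation}
Next, $a'=-e^{2\zeta\psi}f=-ua$. Thus $a$ decreases from $1$ to $0$ on $[0,\ell]$, and \eqref{eq:schedule} is a schedule. Along it $y=1/a$ and $r=a^{-2}-1$, so
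\begin{equation}\label{eq:dy}
\frac{dy}{d\psi}=uy=fu',\qquad \frac{dr}{d\psi}=\frac{2u}{a^2}.
\end{equation}

\subsection{The extremal entropy curve}\label{app:extremal}
Using $\psi\in(0,\ell)$ to parametrize $r\in(0,\infty)$, define
\begin{equation}\label{eq:extremal}
h_*=\log\frac Ff,\qquad N_*=(1+r)e^{-2h_*}=\frac{f^2}{F^2a^2}.
\end{equation}

\emph{The curve $N_*$ is admissible.} We have $d\log N_*/d\psi=2(u^{-1}+u)$. By \eqref{eq:dy},
\begin{equation}\label{eq:slope}
j_*:=\frac{d\log N_*}{dr}=a^2(1+u^{-2}),\qquad \frac{dN_*}{dr}=\frac{f^2+f'^2}{F^2}.
\end{equation}
Since $(f^2+f'^2)'=-4\zeta f'^2\le0$, the slope of $N_*$ is non-increasing, and it tends to $1$ as $\psi\to\ell$. Together with $N_*(0+)=0$, this shows that $N_*$ is concave and $N_*\ge r$. Finally $f\le F$ gives $N_*\le1+r$.

\emph{Its length is $L[N_*]=\ell$.} By \eqref{eq:length}, \eqref{eq:dy} and \eqref{eq:slope}, $d\Lambda=\frac12(a^2/u)\,dr=d\psi$.

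\emph{It satisfies $\mathcal R[N_*]=\rho_\zeta$.} By \eqref{eq:dy}, $e^{h_*}dy=F\,du$. Therefore
\begin{equation}\label{eq:budgetstar}
\int_1^\infty(e^{h_*}-1)\,dy=1+\lim_{\psi\to\ell}(Fu-y)=1+\lim_{\psi\to\ell}\frac{Ff-e^{-2\zeta\psi}}{f'}=1-2\zeta F=1-\rho_\zeta .
\end{equation}
The limit follows from l'H\^opital's rule, since $e^{-2\zeta\ell}=F^2$ and $f''(\ell)=-F$.

\subsection{Proof of Theorem~\ref{thm:main}(a)}
The point $A_te^{i\psi_t}$ moves from $1$ to $e^{i\ell}$ at constant velocity. Hence
\[
\dot A^2+A^2\dot\psi^2=2-2\cos\ell,\qquad A^2\dot\psi=\sin\ell .
\]
By \eqref{eq:dy}, the weight in \eqref{eq:affine} is
\begin{equation}\label{eq:g}
g=u\sin\ell,\qquad dg=\frac{\sin\ell}{F}\,e^{h_*}dy=\lambda_\zeta\,e^{h_*}dy .
\end{equation}
This weight is increasing. As $\psi\to0$ we have $u\sim\psi\sim\sqrt r$, and as $\psi\to\ell$ we have $u=e^{2\zeta\psi}fy=O(\sqrt r)$. So \eqref{eq:affine} applies.

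The function $h_*$ obeys the bounds in \eqref{eq:h}, because $N_*$ is admissible. It also satisfies $-g\dot h_*=\dot\psi\sin\ell=A^2\dot\psi^2$. The same integration by parts therefore gives
\[
2-2\cos\ell=\int_0^1\dot A^2\,dt+\int h_*\,dg .
\]
Subtract this from \eqref{eq:affine}. By \eqref{eq:g} and the convexity of the exponential,
\[
\Sigma[\alpha^\zeta,\sigma^\zeta]-(2-2\cos\ell)=\lambda_\zeta\int_1^\infty e^{h_*}(h-h_*)\,dy\le\lambda_\zeta\int_1^\infty(e^h-e^{h_*})\,dy .
\]
By \eqref{eq:budget} and \eqref{eq:budgetstar}, the last integral is at most $\rho_\zeta-\rho$. \qed

\subsection{Shape of the curve}\label{app:curve}
The integral in \eqref{eq:params} equals $\arccos\zeta/\sqrt{1-\zeta^2}$ for $\zeta<1$, equals $1$ for $\zeta=1$, and equals $\operatorname{arccosh}\zeta/\sqrt{\zeta^2-1}$ for $\zeta>1$. It has negative derivative and satisfies $(1-\zeta^2)\,\partial_\zeta\ell_\zeta=\zeta\ell_\zeta-1$. Hence for $\zeta>0$
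\[
\partial_\zeta\log\rho_\zeta=\frac1\zeta-\ell_\zeta-\zeta\,\partial_\zeta\ell_\zeta=-\frac{\partial_\zeta\ell_\zeta}{\zeta}>0 .
\]
As $\zeta\to0$, both $\rho_\zeta$ and $2\cos\ell_\zeta$ equal $2\zeta+O(\zeta^2)$. As $\zeta\to\infty$,
\[
\zeta\ell_\zeta=\log2\zeta+\frac{\log2\zeta}{2\zeta^2}+O(\zeta^{-2}),\qquad
2-2\rho_\zeta\sim\frac{\log\zeta}{\zeta^2},\qquad 2-2\cos\ell_\zeta\sim\frac{\log^2\zeta}{\zeta^2}.
\]
This proves $\rho_\zeta\to1$ and \eqref{eq:log}. Finally $\lambda_0=1$ and $\lambda_\zeta\sim2\log\zeta$, so the root $\zeta_\star$ in Corollary~\ref{cor:minimax} exists.

\section{Nested Codebook Data}\label{app:sharp}
We prove Theorem~\ref{thm:entropy}(b), first for piecewise linear curves, and then deduce Theorem~\ref{thm:main}(b).

\subsection{Polygonal curves}
Call an admissible $N_*$ a \emph{polygon} if it has finitely many linear pieces and equals $1+r$ for large $r$. Write its corners as $\infty=b_0>b_1>\dots>b_m>b_{m+1}=0$, and its pieces as
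\[
N_*(r)=\frac{q_k+r}{D_k}\quad\text{for }b_{k+1}\le r<b_k,\qquad q_0=1,\qquad 1=D_0>D_1>\dots>D_m>0 .
\]
By concavity, $N_*$ is the minimum of these $m+1$ linear functions. Set $q_{m+1}=D_{m+1}=0$ and $c_k=\sqrt{N_*(b_k)}$ for $1\le k\le m+1$. Evaluating the pieces at $b_k$ gives
\begin{equation}\label{eq:q}
q_{k-1}-q_k=c_k^2(D_{k-1}-D_k),\qquad1\le k\le m+1 .
\end{equation}
For $1\le k\le m$, the integral of $\frac12N_*^{-1/2}$ over the $k$th piece is $D_k(c_k-c_{k+1})$. Over $[b_1,b]$ it is $\sqrt{1+b}-c_1$. Hence
\begin{equation}\label{eq:Rpoly}
\mathcal R[N_*]=c_1-\sum_{k=1}^mD_k(c_k-c_{k+1})=\sum_{k=1}^{m+1}c_k(D_{k-1}-D_k).
\end{equation}

\subsection{Construction}
Fix a polygon and let $d\to\infty$. By Rogers' covering theorem~\citep{Rogers1963}, for each fixed $\theta>1$ a ball of radius $\theta$ in $\R^d$ can be covered by $e^{o(d)}\theta^d$ unit balls.

Let $G\sim\gamma$, and let $B$ be the centered ball of radius $R=\sqrt d+d^{1/4}$. Then $\E[|G|^2\mathbf 1_{G\notin B}]=o(d)$. Partition $B$ into cells that each lie in a ball of radius $R\sqrt{D_1}$. Partition each of these into cells that lie in balls of radius $R\sqrt{D_2}$, and continue to level $m$. Add the complement of $B$ as one more cell at every level. The covering theorem gives nested partitions $\mathcal P_1,\dots,\mathcal P_m$ of this form with
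\[
|\mathcal P_k|\le e^{o(d)}D_k^{-d/2}.
\]
Let $G_k$ be the conditional mean of $G$ given its cell in $\mathcal P_k$, and put $G_0=0$ and $G_{m+1}=G$.

The sizes of the cells give $\E|G-G_k|^2\le dD_k+o(d)$. In the other direction, conditioning on the cell lowers the entropy of $G$ by at most $\log|\mathcal P_k|$, and Gaussians maximize entropy at a given second moment. So $\E|G-G_k|^2\ge d\,|\mathcal P_k|^{-2/d}\ge dD_k-o(d)$. The martingale increments $\Delta_k=G_k-G_{k-1}$ are orthogonal, and therefore
\[
\E\langle\Delta_k,G\rangle=\E|\Delta_k|^2=d(D_{k-1}-D_k)+o(d).
\]
Define the centered data vector
\begin{equation}\label{eq:data}
X=\beta_d\sum_{k=1}^{m+1}c_k\Delta_k,
\end{equation}
with $\beta_d>0$ chosen so that $\E|X|^2=d$. By \eqref{eq:q} and $q_0=1$, we have $\beta_d\to1$.

\subsection{Correlation and entropy}
Let $\rho_d$ and $N_d$ belong to \eqref{eq:data}. The coupling $(X,G)$ and \eqref{eq:Rpoly} give
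\begin{equation}\label{eq:rholow}
\liminf\rho_d\ge\mathcal R[N_*].
\end{equation}
For $1\le k\le m$, the first $k$ terms of \eqref{eq:data} are determined by the cell of $G$ in $\mathcal P_k$. By \eqref{eq:q}, the remaining terms have second moment $dq_k+o(d)$. Hence
\[
S(r)\le\log|\mathcal P_k|+\frac d2\log\big(2\pi e\,(q_k+r+o(1))\big),
\]
that is, $\limsup N_d(r)\le(q_k+r)/D_k$. This also holds for $k=0$, so $\limsup N_d\le N_*$ pointwise.

The matching lower bound on $N_d$ comes from the transport inequality. Put
\[
\phi_d=N_d^{-1/2}-(1+r)^{-1/2}\ge0,\qquad \phi_*=N_*^{-1/2}-(1+r)^{-1/2}\ge0 .
\]
We have just shown that $\liminf\phi_d\ge\phi_*$, so $\int(\phi_*-\phi_d)_+\,dr\to0$ by dominated convergence. Theorem~\ref{thm:entropy}(a) and \eqref{eq:rholow} give
\[
\int\phi_d\,dr\le2(1-\rho_d)\le\int\phi_*\,dr+o(1).
\]
Therefore $\phi_d\to\phi_*$ in $L^1$ and $\rho_d\to\mathcal R[N_*]$. Each $N_d$ is increasing and $N_*$ is continuous, so $N_d\to N_*$ at every $r>0$.

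\subsection{General admissible curves}
If $N_*$ is admissible, then $N_*-r$ is concave and bounded on $(0,\infty)$, hence non-decreasing. So every supporting line of $N_*$ has slope at least $1$. Enumerate the positive rationals as $r_1,r_2,\dots$, and let $\tau_i$ be a supporting line at $r_i$. The functions
\[
N^{(n)}(r)=\min\Big\{1+r,\ \min_{i\le n}\tau_i(r)+\frac rn\Big\}
\]
are polygons and converge pointwise to $N_*$. By dominated convergence, $\mathcal R[N^{(n)}]\to\mathcal R[N_*]$.

For each $n$, take the data \eqref{eq:data} for $N^{(n)}$. Choose the dimension $d\ge n$ so large that $|\rho-\mathcal R[N^{(n)}]|\le1/n$ and $|N-N^{(n)}|\le1/n$ at $r_1,\dots,r_n$.Along this sequence $\rho\to\mathcal R[N_*]$. Also $N\to N_*$ at the rationals, and hence everywhere by monotonicity. This proves Theorem~\ref{thm:entropy}(b). \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}
Apply Theorem~\ref{thm:entropy}(b) to the curve \eqref{eq:extremal}. By Appendix~\ref{app:extremal}, $\rho\to\rho_\zeta$. The concave functions $\log N$ converge pointwise to the differentiable function $\log N_*$, so their derivatives converge: $j\to j_*$. The integrands in \eqref{eq:length} share an integrable bound, so $L[N]\to L[N_*]=\ell_\zeta$. Now \eqref{eq:lower} gives $\liminf\Sigma_\diff\ge2-2\cos\ell_\zeta$. Part (a) gives the matching upper limit. \qed

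\section{Linear and Cosine Schedules}\label{app:standard}
\subsection{Reduction to one integral}
Put $\nu=\sqrt r$ and $H=\int_0^\infty h\,d\nu$. For the cosine schedule, $A=1$ and $g=\frac\pi2\nu$. The linear schedule is the case $\zeta=0$ of Appendix~\ref{app:upper}. There $g=\tan\psi=\nu$ and $\int\dot A^2dt=2-\int A^2\dot\psi^2dt=2-\frac\pi2$. By \eqref{eq:affine},
\[
\Sigma_\lin=2-\frac\pi2+H,\qquad\Sigma_{\cos}=\frac\pi2H .
\]
It remains to show that $H\le\arccos\rho$ and that this is sharp.

\subsection{Proof of Theorem~\ref{thm:standard}}
If $\rho=1$, then $X\sim\gamma$ and $H=0$. If $\rho=0$, then \eqref{eq:h} gives $H\le\pi/2$, with equality for constant $X$. Let $0<\rho<1$ and $\kappa=\sqrt{1-\rho^2}$, and consider the polygon
\begin{equation}\label{eq:onelevel}
N_\kappa(r)=\min\{r/\kappa^2,\ 1+r\},
\end{equation}
with entropy deficit $h_\kappa$. Here $m=1$, $D_1=\kappa^2$, $c_1=1/\rho$ and $c_2=0$. So \eqref{eq:Rpoly} gives $\mathcal R[N_\kappa]=\rho$.

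Put $\omega=\nu/\sqrt N$ and $\omega_\kappa=\nu/\sqrt{N_\kappa}=\max\{\kappa,\nu/\sqrt{1+\nu^2}\}$. Since $\mathcal R[N]=\int(1-\omega)\,d\nu$, Theorem~\ref{thm:entropy}(a) says that $\int(\omega-\omega_\kappa)\,d\nu\le0$. Wherever $\omega_\kappa>\kappa$ we have $\omega\ge\omega_\kappa$, because $N\le1+r$. Hence, for every $\nu$,
\[
h-h_\kappa=\log\frac{\omega}{\omega_\kappa}\le\frac{\omega-\omega_\kappa}{\omega_\kappa}\le\frac{\omega-\omega_\kappa}{\kappa}.
\]
The function $h_\kappa$ vanishes for $\nu\ge\kappa/\rho$. Integrating the last display, and then integrating by parts,
\[
H\le\int_0^\infty h_\kappa\,d\nu=\int_0^{\kappa/\rho}\frac{d\nu}{1+\nu^2}=\arccos\rho .
\]
For the data \eqref{eq:data} built from $N_\kappa$, the correlation tends to $\rho$ and $h\to h_\kappa$ pointwise. By \eqref{eq:h} and dominated convergence, $H\to\arccos\rho$. \qed

\subsection{Proof of Corollary~\ref{cor:finite}}
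If $X$ takes at most $n$ values, then $S(r)\le\log n+\frac d2\log(2\pi er)$. So $N\le N_\kappa$ with $\kappa=n^{-1/d}$. Since $\mathcal R$ is monotone, Theorem~\ref{thm:entropy}(a) recovers the classical quantization bound
\[
\rho\le\sqrt{1-n^{-2/d}}\le\sqrt{2\log n/d}.
\]
Theorem~\ref{thm:standard} then gives $\Sigma_\lin-\Sigma_\OT\le2\rho-\arcsin\rho\le\rho$.

For the converse, use \eqref{eq:data} for the polygon \eqref{eq:onelevel} with $\kappa=e^{-c}$. Since $c_2=0$, these data take at most $|\mathcal P_1|\le e^{(c+o(1))d}$ values. We showed above that their excess tends to $2\rho_c-\arcsin\rho_c$. \qed

\end{document}
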